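\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gr}{\operatorname{gr}}

\title{Online Revenue Maximization without Collusive Equilibria\\ in Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandit problem with strategic arms models an owner who repeatedly hands a resource to one of several agents, who then decides how much of its value to pay back. Braverman, Mao, Schneider and Weinberg showed that agents can collude against any algorithm with low adversarial regret, in an approximate equilibrium that leaves the owner almost nothing. They left open whether one algorithm can do well both against an adversary and against strategic agents. This work gives such an algorithm. For a fixed number of agents, its regret against adaptive adversaries is $O(T^{13/14})$. The game it induces has an exact Nash equilibrium, and \emph{every} Nash equilibrium yields revenue $\mu'T-O(T^{13/14})$, where $\mu'$ is the second-largest mean value. More generally, for every tolerance $\varepsilon=o(T)$, the algorithm can be tuned so that its regret, and its shortfall from $\mu'T$ in every $\varepsilon$-Nash equilibrium, are $O(T^{13/14}+T/\log(T/\varepsilon))$. The owner knows nothing about the values and pays no money, but may stop $o(T)$ rounds early. The algorithm runs EXP3 and reserves a sub-linear number of rounds for an Allocate to Min rule, which makes collusion unravel from the end.
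\end{abstract}

\noindent\textbf{Keywords:} strategic arms $\cdot$ collusion $\cdot$ multi-armed bandits $\cdot$ adversarial bandits $\cdot$ sub-linear regret

\section{Introduction}
Allocating a resource over time is a basic application of bandit algorithms. In each of $T$ rounds the owner gives a piece of the resource to one of $K$ agents and receives a payment. Algorithms such as EXP3 \cite{auer} earn nearly as much as the best single agent would have paid, even when an adversary sets the payments.

This guarantee means little if the agents choose their own payments, because they can share the market and all pay almost nothing. Braverman, Mao, Schneider and Weinberg \cite{bmsw} proved that every low-regret algorithm has an instance with an $o(T)$-Nash equilibrium of this kind. They also designed a different mechanism that earns $\mu'T-o(T)$ from strategic agents, where $\mu'$ is the second-largest mean value. That mechanism commits to a single agent, so it has no adversarial guarantee. They concluded that the two objectives are in conflict. Their first open problem \cite[Section 1.3]{bmsw} asks whether some low-regret algorithm has an approximate equilibrium with significant revenue, as a step towards a mechanism that works in both settings.

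One good equilibrium would be of limited use if collusive ones existed beside it. We therefore solve the stronger problem, and give a low-regret algorithm for which \emph{all} equilibria have revenue $\mu'T-o(T)$. This is consistent with the negative result because the order of quantifiers matters. For every low-regret algorithm, some sub-linear tolerance $\varepsilon$ permits collusion. We show that for every sub-linear tolerance, some low-regret algorithm prevents it.

The design resembles the online cake division of Ghodsi and Mirfakhar \cite{gm}. They pursue a second objective next to revenue by giving a sub-linear number of rounds to \emph{Allocate to Min}, which keeps a ledger and serves the agent with the smallest entry. They also use the regret bound of EXP3 as an accounting tool, to determine what each agent collects while one agent dominates. Both ideas have analogues here, with a ledger that counts underpayments. The accounting shows that no agent earns more than its competitive profit after the last underpayment. The ledger ensures that the author of that underpayment loses the reserved rounds. Hence nobody is willing to underpay last.

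We first present the two component algorithms separately. We then recall what cannot be achieved and merge the components. Finally, we bound the regret of the merged algorithm and analyze its equilibria.

\subsection{Related Works}
The closest work is \cite{bmsw}, whose model we use. The idea of paying for reports with extra rounds is also theirs. Ben Yahmed, Calauz\`enes and Perchet extended the negative result to agents with side communication \cite{side}. In \cite{debt} they obtained revenue $\mu'T-O(\sqrt{KT\log T})$ in a dominant-strategy equilibrium, when agents cannot pay more than they receive. Their mechanism pays monetary bonuses and may halt the game. Its strategic rate is better than ours, but it eliminates agents permanently and so has linear adversarial regret. Feng, Parkes and Xu \cite{feng} study agents who maximize their number of pulls, and Esmaeili, Shin and Slivkins \cite{ess} study a model with some truthful agents. In work on algorithmic pricing, such as \cite{nz}, the competitors themselves are the learners. We know of no earlier algorithm with both sub-linear adversarial regret and linear revenue in all equilibria.

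Our incentive scheme is related to that of Abreu and Matsushima \cite{am}. In a static mechanism, they control a large outcome by cutting it into slices and placing a small fine on the first agent to misreport, judged against separately elicited reports. We penalize the last offender in a dynamic game. Here the other agents can retaliate, and the regret constraint obliges the owner to follow whoever pays most. Unraveling from the end is familiar from the finitely repeated prisoner's dilemma, and Radner \cite{radner} showed that it can fail for approximate equilibria. Rewarding a member who leaves a cartel is the principle of leniency programs \cite{mp}.

\section{Notation and Preliminaries}
There are $K\ge2$ agents and $T$ rounds. In round $t$ the owner pulls an agent $I_t$ and receives a payment in $[0,1]$, which is all that it observes. The owner knows only $K$ and $T$. As in \cite{debt}, it may stop early. Unplayed rounds earn nothing, but they count in both benchmarks below. Section~\ref{sec:known} shows that stopping is unnecessary when the mean values are known.

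\subsection{Adversarial Bandit Setting}
In round $t$ an adaptive adversary chooses payments $w_{1,t},\dots,w_{K,t}\in[0,1]$. It knows the past but not $I_t$.

\subsubsection{Revenue Regret}
Writing $Rev$ for the owner's total revenue, we define
\[
RevR_T=\max_{i\in[K]}\sum_{t=1}^T w_{i,t}-Rev .
\]

\subsection{Strategic Bandit Setting}
We use the tacit model with restricted payments, in which the negative result of \cite{bmsw} is proved. Agent $i$ has a distribution $D_i$ on $[0,1]$ with mean $\mu_i$. When pulled, it privately draws a fresh value $v\sim D_i$, pays some $w\in[0,v]$, and keeps $v-w$. Its utility is the expected total that it keeps.

The agents know the algorithm and all the distributions. They see which agent is pulled in every round, but they do not see the values or payments of the others. A profile of randomized strategies is an \emph{$\varepsilon$-Nash equilibrium} if no agent can gain more than $\varepsilon$ by changing its own strategy.

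\subsubsection{Strategic Regret}
Let $\mu'$ be the second largest of $\mu_1,\dots,\mu_K$, counted with multiplicity. The Strategic Regret of a profile is
\[
StrR_T=\mu'T-\E[Rev].
\]

\subsection{Parameters}
The algorithm has one integer parameter $n\ge2$, and both regrets will be $O(T/n)$. We assume throughout that
\begin{equation}\label{eq:T}
T\ge CK^4n^{14}
\end{equation}
for a sufficiently large absolute constant $C$. Put $\gamma=n^{-2}$, $\omega=1/(8Kn^3)$ and $\rho=e^{-6n}$, and define:
\begin{center}
\begin{tabular}{ll}
$B=Kn^6$ & steps in an epoch\\
$\ell=\lfloor T/(20(n+6)B)\rfloor$ & rounds in a step\\
$L=B\ell$ & rounds in the steps of one epoch\\
$H=20nL$ & rounds in the steps of all $20n$ epochs\\
$F=H/n=20L$ & rounds in a prize\\
$A=\gamma H/K$ & rounds in a report window
\end{tabular}
\end{center}
These are integers, and \eqref{eq:T} gives
\begin{equation}\label{eq:sizes}
\ell\ge \frac{T}{160Kn^7}\ge Kn^4,\qquad
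\Big(1+\frac6n\Big)H\le T,\qquad T-H\le\frac{7T}{n}.
\end{equation}

The owner rounds each payment down to a multiple of $\omega$ before recording it. To \emph{announce} an integer $g\in\{0,\dots,G\}$, it pulls agent $1$ for $g$ rounds and agent $2$ for $G-g$ rounds, and ignores the payments. Thus no extra communication channel is needed.

\section{Independent Algorithms}
\subsection{Revenue Maximizing Algorithm}
The first component is a version of EXP3 that updates once per step. It uses only the total that each agent pays in the step, so an agent can change the timing of its payments without being noticed.

\subsubsection{Prices and Importance-Weighted Scores}
A \emph{seed} $u\in\{1,\dots,Kn\}$ defines the prices
\[
\theta_0=0,\qquad \theta_g=\Big(g-1+\frac{u}{Kn}\Big)\gamma\quad(g=1,\dots,n^2).
\]
The \emph{grade} of $y\ge0$ is $\gr(y)=\max\{g:\theta_g\le y\}$. It satisfies
\begin{equation}\label{eq:grade}
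\min\{y,1\}-\gamma<\theta_{\gr(y)}\le \min\{y,1\}.
\end{equation}
Suppose that agent $i$ is pulled with probability $p_{i,s}$ in each round of step $s$. Its \emph{rate} and its \emph{score} in that step are
\[
y_{i,s}=\frac{\text{total recorded payment of $i$ in step $s$}}{p_{i,s}\,\ell},
\qquad x_{i,s}=\theta_{\gr(y_{i,s})}.
\]
We omit $s$ when the step is clear.

\subsubsection{Batched EXP3}
\begin{algorithm}[H]
\caption{One epoch of Batched EXP3}\label{alg:exp}
\begin{algorithmic}
\For{$s=1,\dots,B$}
\State Let $q_s$ be the distribution with $q_{i,s}\propto\exp\big(\gamma\sum_{r<s}x_{i,r}\big)$
\State Set $p_{i,s}=(1-\gamma)q_{i,s}+\gamma/K$
\State Step $s$: in each of $\ell$ rounds, pull an agent drawn independently from $p_s$
\State Announce $\gr(y_{1,s}),\dots,\gr(y_{K,s})$
\EndFor
\end{algorithmic}
\end{algorithm}
The announcements after a step take $Kn^2\le\gamma\ell$ rounds, which we do not count as part of the step. They allow every agent to compute the next distribution.

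\subsubsection{Regret Analysis}
\begin{lemma}\label{lem:epoch}
In every epoch and for every agent $h$,
\begin{equation}\label{eq:hedge}
\sum_{s=1}^B\sum_{i=1}^K q_{i,s}(x_{h,s}-x_{i,s})\le\gamma B,
\end{equation}
and the revenue of the epoch is at least $\ell\sum_s x_{h,s}-2\gamma L$.
\end{lemma}
\begin{proof}
On any $B$ vectors in $[0,1]^K$, exponential weighting with learning rate $\eta$ has regret at most $(\ln K)/\eta+\eta B/8$ \cite[Theorem 2.2]{cbl}. For $\eta=\gamma$ this is at most $\gamma B=Kn^4$. The revenue of a step is at least $\ell\sum_i p_iy_i\ge\ell(\sum_i q_ix_i-\gamma)$. Summing over the steps and using \eqref{eq:hedge} gives the second claim.
\end{proof}

\subsection{Collusion Breaking Algorithm}
\subsubsection{Allocate to Min on Defaults}
The second component decides who deserves the reserved rounds. There is one ledger for each pair of agents $P$ and each level $g\in\{0,\dots,n^2\}$. Ledgers are not reset between epochs.

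\begin{algorithm}[H]
\caption{Allocate to Min for the ledger $(P,g)$}\label{alg:min}
\begin{algorithmic}
\State Set the counts of both agents in $P$ to $0$
\State At all times, the \emph{holder} is the agent in $P$ with the smaller count, with ties to the smaller index
\For{each step of each epoch}
\If{the holder's score in this step is below $\theta_g$}
\State The holder \emph{defaults}: add $1$ to its count
\EndIf
\EndFor
\State \Return the final holder
\end{algorithmic}
\end{algorithm}
The agents can compute every ledger from the announcements.

\subsubsection{Ledger Analysis}
\begin{lemma}\label{lem:min}
A holder that never defaults again is the final holder. If any default occurs, the agent that defaults last is not the final holder.
\end{lemma}
\begin{proof}
The counts change only at defaults, and they run through $(0,0),(1,0),(1,1),(2,1),\dots$. So the holder changes at every default and at no other time.
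\end{proof}

\section{Competitive Revenue Maximizing Algorithm}
\subsection{Impossibility}
Two facts limit what a merged algorithm can do. The first shows that the tolerance $\varepsilon$ must be small in comparison with the regret.

\begin{theorem}[{\cite[Theorem 3.4]{bmsw}}]\label{thm:bmsw}
Let $K\le T^{1/3}/\log T$ and $\delta\ge\sqrt{T\log T}$. Suppose that a bandit algorithm has $RevR_T\le\delta$ with probability at least $1-T^{-2}$ against every adversary. Then for some distributions there is an $O(\sqrt{KT\delta})$-Nash equilibrium with revenue $O(\sqrt{KT\delta})$.
\end{theorem}

The second shows that $\mu'T$ is the right benchmark on every instance. A worst-case version for general mechanisms is \cite[Lemma 4.3]{bmsw}.

\begin{lemma}\label{lem:bench}
If $\E[RevR_T]\le\delta$ against every adversary, then every $\varepsilon$-Nash equilibrium has $\E[Rev]\le\mu'T+2\sqrt{\delta T}+\varepsilon$.
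\end{lemma}
\begin{proof}
Let $\mu^*=\max_i\mu_i$ and $\Delta=\sqrt{\delta/T}$. Utilities are nonnegative, and together with the expected revenue they sum to at most $\mu^*T$. So we may assume $\mu^*>\mu'+\Delta$. Let the best agent deviate by paying the fraction $(\mu'+\Delta)/\mu^*$ of each value. The payments that the agents would make if pulled define an adaptive adversary. Each round not given to the best agent adds at least $\Delta$ to the expected regret against that agent, so it misses at most $\delta/\Delta$ rounds in expectation. The deviation thus earns at least $(\mu^*-\mu')T-2\sqrt{\delta T}$, and the agent's equilibrium utility is at most $\varepsilon$ below this.
\end{proof}

\subsection{Competitive EXP3}
The ledger that should decide the prize belongs to the two best agents, at a price just below $\mu'$. The owner identifies it from reports. These are collected at the start, so they cannot be used for retaliation. They are used only at the end, so the other agents learn nothing about them while it matters.

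\begin{algorithm}[H]
\caption{Competitive EXP3}\label{alg:main}
\begin{algorithmic}
\State \textbf{Seed.} Draw $u$ uniformly from $\{1,\dots,Kn\}$ and announce it.
\State \textbf{Reports.}
\For{$i=1,\dots,K$}
\State Pull $i$ for $A$ rounds, with recorded total $Y_i$. Its \emph{audit} is $g_i=\gr(Y_i/A)$.
\State Pull $i$ for $A$ more rounds, with recorded total $m_i\omega$. Its \emph{guess} is the integer $m_i$.
\EndFor
\State \textbf{Trading.} Run $20n$ epochs of Algorithm~\ref{alg:exp}, and keep all the ledgers of Algorithm~\ref{alg:min}.
\State \textbf{Settlement.} The \emph{finalists} are the two agents with the highest audits, with ties to the smaller index. Give out the following rounds, ignoring payments, and then stop.
\State \quad\emph{Refund:} agent $i$ gets $nY_i$ rounds, randomly rounded to an adjacent integer without bias.
\State \quad\emph{Bonus:} agent $i$ gets $nA$ rounds if $m_i=\max_{i'\ne i}g_{i'}$.
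\State \quad\emph{Prize:} a finalist $j$, with fellow finalist $j'$, gets $F$ rounds if it is the final holder of the ledger
\[
\big(\{j,j'\},\ \max\{0,\min\{g_{j'},m_{j'}\}-1\}\big).
\]
\end{algorithmic}
\end{algorithm}

The seed, the reports and the announcements during trading take at most $\gamma H+2\gamma H+\gamma H$ rounds. The settlement takes at most $2KnA+2F=4H/n$ rounds. The total length is at most $(1+6/n)H\le T$.

\subsubsection{Regret Analysis}
A \emph{rounded value} is a value rounded down to a multiple of $\omega$. In a given step, let $N_i$ be the number of pulls of agent $i$, and let $V_i$ be the sum of its rounded values in these pulls.

\begin{definition}[Typical Run]
A run in the strategic setting is \emph{typical} if:
\begin{enumerate}
\item in both report windows of each agent $i$, its average rounded value is within $2\omega$ of $\mu_i$; and
\item in every step, each agent $i$ has $|N_i/(p_i\ell)-1|\le\gamma$ and $|V_i/(p_i\ell)-\mu_i|\le\gamma$.
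\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:conc}
Fix any seed. Under any strategy profile, the run is typical with probability at least $1-\rho$. Against any adversary, with probability at least $1-T^{-2}$, the average of $w_{i,t}$ over step $s$ is at most $y_{i,s}+\gamma$ for all agents $i$ and all steps $s$.
\end{lemma}
\begin{proof}
Freedman's inequality \cite{freedman} states that a martingale with increments bounded in absolute value by $R$, and with total conditional variance at most $V$, deviates by $z$ or more with probability at most $2\exp(-z^2/(2V+2Rz/3))$.

Condition on the history before a step. Apply the inequality to the centered variables $z_t\I\{I_t=i\}/p_i$, where $z_t$ is $1$, the rounded value of $i$, or the rounded adversarial payment of $i$. Since $p_i\ge\gamma/K$, we can take $R=K/\gamma$ and $V=K\ell/\gamma$. A deviation of $\gamma\ell/2$ then has probability at most $2\exp(-\gamma^3\ell/(10K))$. Rounding changes an average by at most $\omega\le\gamma/2$. In a report window, Hoeffding's inequality bounds the probability that the average deviates from its mean by $\omega$ by $2\exp(-2A\omega^2)$.

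By \eqref{eq:sizes}, both exponents are at least $cX$, where $c>0$ is an absolute constant and $X=T/(K^3n^{13})\ge CKn$. There are at most $T^2$ events, and $\ln T\le17\ln X$. For large $C$, their total probability is at most $2T^2e^{-cX}\le\min\{\rho,T^{-2}\}$.
\end{proof}

\begin{theorem}\label{thm:regret}
Against every adaptive adversary, Competitive EXP3 has $RevR_T\le 9T/n$ with probability at least $1-T^{-2}$.
\end{theorem}
\begin{proof}
On the event of Lemma~\ref{lem:conc}, \eqref{eq:grade} shows that the average of $w_{i,t}$ over step $s$ is at most $x_{i,s}+2\gamma$. By Lemma~\ref{lem:epoch}, the regret in the steps is at most $4\gamma H\le2T/n$. There are at most $7T/n$ other rounds.
\end{proof}

\subsubsection{Existence of Equilibria}
A guarantee for all equilibria would be empty if there were none. In the \emph{rounded game}, each agent sees only its rounded values and pays multiples of $\omega$ that do not exceed them. Its \emph{payoff} in a run is $\mu_i$ times its number of pulls, minus its payments. Each value is independent of the decision to pull, so expected payoff equals utility.

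\begin{theorem}\label{thm:exist}
For all distributions, Competitive EXP3 has an exact Nash equilibrium. Moreover, every $\varepsilon$-Nash equilibrium gives an $\varepsilon$-Nash equilibrium of the rounded game whose expected revenue is no larger.
\end{theorem}
\begin{proof}
Every strategy of the rounded game is a strategy of the original game. Conversely, an original strategy can be imitated in the rounded game: privately sample each value conditionally on its rounding, run the strategy, and round its payment down. This preserves the joint law of the pulls, the recorded payments and the other agents' observations. It leaves the other agents' utilities unchanged and does not decrease that of the imitator.

Imitating all strategies of a profile proves the second claim. The same observation shows that an equilibrium of the rounded game is an equilibrium of the original game. The rounded game is finite, so it has one \cite{nash}.
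\end{proof}

\subsection{Attributes of the Equilibria of Competitive EXP3}\label{sec:eq}
Until Theorem~\ref{thm:main}, fix an $\varepsilon$-Nash equilibrium of the rounded game, and assume that
\[
\varepsilon\le K^{-4}\rho T\qquad\text{and}\qquad \mu'\ge 61/n .
\]
In particular, $n\ge61$ and $H\ge T/2$.

\subsubsection{Fine Seeds}
\begin{definition}[Fine Seed]
A seed is \emph{fine} if $|\mu_i-\theta_g|\ge4\omega$ for every agent $i$ and every $g\ge1$.
\end{definition}
The positive prices of all seeds are distinct multiples of $8\omega$. Each mean therefore excludes at most one seed, and the seed is fine with probability at least $1-1/n$.

Fix a fine seed and condition on it. The seed is public and has probability $1/(Kn)$, so no deviation after its announcement gains more than $\varepsilon'=Kn\varepsilon$ in conditional expectation.

Rank the agents by decreasing $\gr(\mu_i)$, with ties to the smaller index. Let $a$ and $b$ be the first two. Put $g^*=\gr(\mu')-1\ge1$ and $\theta=\theta_{g^*}$. Call agent $i$ \emph{strong} if $\gr(\mu_i)>g^*$. Both $a$ and $b$ are strong, and \eqref{eq:grade} gives
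\begin{equation}\label{eq:means}
\mu'<\theta+2\gamma,\qquad
\mu_i<\theta+2\gamma\ \text{ for } i\ne a,\qquad
\mu_i\ge\theta+\gamma\ge\frac{60}{n}\ \text{ for strong } i .
\end{equation}
The agents know $a$, $b$ and $\theta$. From now on, ``holder'' and ``default'' refer to the ledger $(\{a,b\},g^*)$.

To compare a deviation with the equilibrium, we couple the two runs by using the same values and the same random choices. A deviating agent simulates its equilibrium strategy, and feeds the simulation the payments that this strategy prescribed.

\subsubsection{Truthful Reports}
\begin{lemma}\label{lem:reports}
With probability at least $1-119n^6\rho$, the equilibrium run is typical, the finalists are $a$ and $b$, and the prizes of both are decided by the ledger $(\{a,b\},g^*)$.
\end{lemma}
\begin{proof}
Let $i$ be strong, and let $W_i$ be the total rounded value that it withholds in its audit. Consider the deviation that pays all its rounded values in the audit, pays nothing in the settlement, and otherwise follows the simulation. Trading is unchanged, and so is the bonus of $i$. If $i$ was a finalist, it remains one, with the same fellow finalist and the same ledger. The deviation therefore gains at least $(n\mu_i-1)\E[W_i]\ge\E[W_i]$. Hence $\E[W_i]\le\varepsilon'$.

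Let $\mathcal A$ be the event that the run is typical and $W_i\le\omega A$ for all strong $i$. We have $\omega A\ge T/(16K^2n^5)$, so Markov's inequality gives
\[
\PP(\mathcal A^c)\le\rho+\frac{K\varepsilon'}{\omega A}\le\beta:=17n^6\rho .
\]
On $\mathcal A$, a strong agent has $|Y_i/A-\mu_i|\le3\omega$, and every agent has $Y_i/A\le\mu_i+2\omega$. As the seed is fine, $g_i=\gr(\mu_i)$ for strong agents and $g_i\le\gr(\mu_i)$ for the rest. So the finalists are $a$ and $b$.

Now let $\{j,j'\}=\{a,b\}$ and $m^*=\gr(\mu_{j'})$. On $\mathcal A$, agent $j$ receives its bonus exactly when $m_j=m^*$. Consider the deviation in which $j$ pays as fast as possible in its guess window until the total is $m^*\omega\le1$, and pays nothing in the settlement. On $\mathcal A$ it reaches this total. Trading is unchanged, and so are the refund and the prize of $j$. The gain is
\begin{itemize}
\item at least $\mu_jnA-1$ on $\mathcal A\cap\{m_j\ne m^*\}$,
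\item at least $0$ on $\mathcal A\cap\{m_j=m^*\}$, and
\item at least $-(\mu_jnA+1)$ on $\mathcal A^c$.
\end{itemize}
Since $\mu_jn\ge60$, we obtain $\PP(\mathcal A,\ m_j\ne m^*)\le\varepsilon'/A+2\beta\le3\beta$.

Thus, with probability at least $1-7\beta$, the event $\mathcal A$ holds and both guesses are correct. In that case $\min\{g_a,m_a\}=\min\{g_b,m_b\}=\gr(\mu_b)=g^*+1$.
\end{proof}

\subsubsection{Domination}
For $j\in\{a,b\}$ let $d_j=\mu_j-\theta\ge0$. In a step, let $Q_j(c)$ be the least multiple of $\omega$ that is at least $c\,p_j\ell$. Agent $j$ \emph{pays the price $c$} if it pays as fast as possible until its total in the step is $Q_j(c)$.

\begin{definition}[Quiet Epoch and Safe Strategy]
An epoch is \emph{quiet} if it contains no default. The \emph{safe strategy} of $j\in\{a,b\}$ pays the price $\theta$ in every step if $d_j<5\gamma$, and the price $\theta+4\gamma$ otherwise. It pays nothing outside the steps.
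\end{definition}

The next lemma says that a quiet epoch gives an agent little more than it can secure alone. Consequently, retaliation can take little from it in such an epoch.

\begin{lemma}\label{lem:dom}
In a typical run of any profile, the following hold for $j\in\{a,b\}$.
\begin{enumerate}
\item The payoff of $j$ in any step lies in $[-2\gamma\ell,\ \mu_j\ell]$.
\item In the steps of a quiet epoch, the payoff of $j$ is at most $(d_j+6\gamma)L$, and the revenue is at least $(\theta-2\gamma)L$.
\item While $j$ plays the safe strategy, it does not default. If it does so for a whole epoch, its payoff in the steps of that epoch is at least $(d_j-8\gamma)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The payoff of $j$ in a step is $U=\mu_jN_j-p_j\ell y_j$. Typicality gives
\begin{equation}\label{eq:step}
|U-p_j\ell(\mu_j-y_j)|\le\gamma p_j\ell,\qquad x_i\le y_i\le\mu_i+\gamma\quad\text{for all } i .
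\end{equation}
The first claim follows from this and from $N_j\le\ell$. By \eqref{eq:means}, we also have $x_i<\theta+3\gamma$ for all $i\ne a$.

In a quiet epoch the holder $h$ is fixed, and $x_{h,s}\ge\theta$ for all $s$. Lemma~\ref{lem:epoch} gives the bound on revenue. We claim that
\[
\sum_s p_{j,s}(\theta-x_{j,s})\le5\gamma B .
\]
This is clear if $j=h$. Otherwise $\{j,h\}=\{a,b\}$, and \eqref{eq:hedge} gives $\sum_s\sum_{i\ne h}q_{i,s}(\theta-x_{i,s})\le\gamma B$. The agents outside $\{a,b\}$ contribute at least $-3\gamma B$ to this sum, so $\sum_sq_{j,s}(\theta-x_{j,s})\le4\gamma B$. The claim follows because $|p_{j,s}-q_{j,s}|\le\gamma$. By \eqref{eq:step}, the payoff of $j$ is at most
\[
\ell\sum_sp_{j,s}(d_j+\theta-x_{j,s}+\gamma)\le(d_j+6\gamma)L .
\]

For the third claim, the safe price $c$ is at most $\mu_j-\gamma$, and it is one of the prices $\theta_g$. The total $V_j$ is a multiple of $\omega$ and is at least $c\,p_j\ell$. So $j$ reaches $Q_j(c)$, and $c\le x_j\le y_j\le c+\gamma$. In particular it does not default. If $d_j<5\gamma$, the bound on its payoff follows from the first claim.

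If $d_j\ge5\gamma$, then $j=a$ by \eqref{eq:means}, and its score exceeds every other score by at least $\gamma$ in every step. Therefore
\[
\sum_s(1-q_{a,s})\le\sum_{r\ge0}\min\{1,Ke^{-\gamma^2r}\}
\le1+\frac{1+\ln K}{\gamma^2}\le\frac K{\gamma^2}=\gamma B .
\]
Hence $\sum_sp_{a,s}\ge(1-2\gamma)B$. By \eqref{eq:step}, the payoff is at least $(d_a-6\gamma)\ell\sum_sp_{a,s}\ge(d_a-8\gamma)L$.
\end{proof}

\subsubsection{Unraveling}
Let $Z_k$ be the number of epochs among $k,\dots,20n$ that are not quiet in the equilibrium run. The next lemma shows that a default can be likely only if several epochs with defaults are expected. We will iterate it $20n$ times, so its additive error must be exponentially small. For this reason we use a deviation that changes nothing unless the agent would have defaulted.

\begin{lemma}\label{lem:unravel}
For every $k$, we have $\PP(Z_k\ge1)\le\frac15\E[Z_k]+50n^8\rho$.
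\end{lemma}
\begin{proof}
\emph{The deviation.} Agent $j\in\{a,b\}$ follows its simulation, except in the steps of epochs $k,k+1,\dots$ that it enters as the holder. In such a step, let $P(r)$ be the simulated total payment over the first $r$ rounds, and let $V(r)$ be the total rounded value received in them. The agent makes its actual total equal to
\[
P'(r)=\max\big\{P(r),\ \min\{V(r),Q_j(\theta)\}\big\}.
\]
Both arguments of the maximum have increments between $0$ and $V(r)-V(r-1)$. So does $P'$, and thus these payments are feasible and can be made online.

If the simulation does not default in the step, then $P(\ell)\ge Q_j(\theta)$ and $P'(\ell)=P(\ell)$. The owner uses only this total and the other agents see no payments, so the two runs continue to agree. At the first such step in which the simulation defaults, $j$ completes the step as above and then plays the safe strategy until the end.

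\emph{The gain in one run.} Let $G_j$ be the payoff of $j$ under this deviation minus its payoff in the equilibrium run. Let $\mathcal D_j$ be the event that $j$ defaults in epoch $k$ or later in the equilibrium run. Outside $\mathcal D_j$ we have $G_j=0$.

Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:reports} holds and that the two deviating runs, one for $a$ and one for $b$, are typical. Then $\PP(\mathcal G^c)\le120n^6\rho$. All three runs have the same reports.

On $\mathcal G\cap\mathcal D_j$, the deviating agent pays $Q_j(\theta)$ in the step where the runs separate, and it never defaults afterwards. By Lemma~\ref{lem:min} it wins the prize. Its refund and bonus are unchanged. Lemma~\ref{lem:dom} bounds its losses from that step onwards:
\begin{itemize}
\item at most $(\mu_j+2\gamma)L$ in each epoch that is not quiet in the equilibrium run, including the epoch in which the runs separate;
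\item at most $14\gamma L$ in each later epoch that is quiet in the equilibrium run;
\item at most $\gamma H$ in all announcements together.
\end{itemize}
The total is at most $\mu_jLZ_k+15\gamma H$. Since $\mu_j\ge60/n$, we have $15\gamma H\le\mu_jF/4$. So on $\mathcal G\cap\mathcal D_j$,
\[
\frac{G_j}{\mu_j}\ge F\cdot\I\{j\text{ is not the final holder in the equilibrium run}\}-LZ_k-\frac F4 .
\]
If $Z_k\ge1$, the agent $j$ that defaults last satisfies $\mathcal D_j$, and by Lemma~\ref{lem:min} it is not the final holder. If $Z_k=0$, neither $\mathcal D_a$ nor $\mathcal D_b$ occurs. Thus, on $\mathcal G$,
\begin{equation}\label{eq:gain}
\frac{G_a}{\mu_a}+\frac{G_b}{\mu_b}\ge\frac F2\,\I\{Z_k\ge1\}-2LZ_k .
\end{equation}

\emph{Taking expectations.} We always have $|G_j|\le2T$. So outside $\mathcal G$, the left side of \eqref{eq:gain} falls short of the right side by at most $nT/15+T/2\le nT/10$. The equilibrium condition gives $\E[G_j]\le\varepsilon'$, and $\varepsilon'\le n\rho T$. Therefore
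\[
\frac F2\,\PP(Z_k\ge1)-2L\,\E[Z_k]\le\frac{n\varepsilon'}{30}+\frac{nT}{10}\cdot120n^6\rho\le 12.5\,n^7\rho T .
\]
Dividing by $F/2=10L\ge T/(4n)$ proves the lemma.
\end{proof}

\subsubsection{Strategic Regret Analysis}
\begin{theorem}\label{thm:main}
Let $T\ge CK^4n^{14}$ and $0\le\varepsilon\le K^{-4}e^{-6n}T$. For all distributions $D_1,\dots,D_K$, every $\varepsilon$-Nash equilibrium of Competitive EXP3 satisfies
\[
StrR_T\le\frac{61T}{n}.
\]
\end{theorem}
\begin{proof}
If $\mu'<61/n$, there is nothing to prove. Otherwise, pass to the rounded game by Theorem~\ref{thm:exist} and condition on a fine seed. Put $z_k=\E[Z_k]$, $z_{20n+1}=0$ and $\zeta=50n^8\rho$. The difference $z_k-z_{k+1}$ is the probability that epoch $k$ is not quiet. By Lemma~\ref{lem:unravel} it is at most $z_k/5+\zeta$, which rearranges to
\[
z_k+5\zeta\le\tfrac54\,(z_{k+1}+5\zeta).
\]
Hence $z_1\le5\zeta(5/4)^{20n}\le250n^8e^{-n}\le1$, because $n\ge61$. That is, in expectation at most one epoch is not quiet.

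By Lemmas~\ref{lem:conc} and~\ref{lem:dom} and by \eqref{eq:means}, the conditional expected revenue is at least
\[
(\theta-2\gamma)H-L-\rho H\ge\mu'H-4\gamma H-L-\rho H\ge\mu'H-\frac Tn .
\]
Seeds that are not fine cost at most a further $T/n$, and $T-H\le7T/n$. So in this case $StrR_T\le9T/n$.
\end{proof}

\begin{corollary}
Fix $K$ and any tolerance $\varepsilon=\varepsilon(T)=o(T)$. There is an algorithm, independent of the distributions, for which an exact Nash equilibrium always exists and both of the following are
\[
O\Big(T^{13/14}+\frac{T}{\log(T/\varepsilon)}\Big)=o(T):
\]
\begin{enumerate}
\item the Revenue Regret against every adaptive adversary, with probability at least $1-T^{-2}$;
\item the Strategic Regret of every $\varepsilon$-Nash equilibrium.
\end{enumerate}
For exact equilibria, both are $O(T^{13/14})$.
\end{corollary}
\begin{proof}
Let $n$ be the largest integer with $CK^4n^{14}\le T$ and $K^4e^{6n}\varepsilon\le T$. It tends to infinity with $T$. Apply Theorems~\ref{thm:regret}, \ref{thm:exist} and~\ref{thm:main}.
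\end{proof}

\subsubsection{Known Means}\label{sec:known}
Stopping early serves only to keep an agent's rewards independent of how its reports affect the others. An owner who knows the means can compute $a$, $b$ and $g^*$ from the seed, choosing any ledger if $\mu'<61/n$. It can then omit the reports, refunds and bonuses. It gives the prize to the final holder, and gives the remaining rounds, whose number is now fixed, to agent $1$. Lemma~\ref{lem:reports} reduces to Lemma~\ref{lem:conc}, and the other proofs are unchanged. All three theorems then hold with an agent pulled in every round.

\section{Conclusion}
Sub-linear adversarial regret is compatible with competitive revenue from strategic agents. By reserving a vanishing fraction of the rounds of EXP3 for Allocate to Min, the owner earns $\mu'T-o(T)$ in every equilibrium, for any sub-linear tolerance fixed in advance. Lemma~\ref{lem:bench} shows that no low-regret algorithm can improve the leading term on any instance. This answers the first open problem of \cite{bmsw} in the tacit model with restricted payments.

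We do not claim that the rates are optimal. It remains open whether regret close to $\sqrt T$ is possible for exact equilibria, and whether the term $T/\log(T/\varepsilon)$ is necessary. Our proof also uses the privacy of payments and, when the means are unknown, the right to stop early.

\end{document}
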